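\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\valm}{\mathbb{V}^{\flat}}
\newcommand{\valp}{\mathbb{V}^{\sharp}}
\newcommand{\vplm}{\mathcal{V}^{\flat}}
\newcommand{\vplp}{\mathcal{V}^{\sharp}}
\newcommand{\mA}{\mathfrak{A}}
\newcommand{\mB}{\mathfrak{B}}
\newcommand{\mD}{\mathfrak{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large A short proof of the uniform Tauberian theorems\\
for dynamic games with saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum dynamic games in which the running cost is averaged against a probability density. Khlopin proved two theorems on such games. One carries uniform convergence of the values from a self-similar family of densities to the long-time averages. The other carries it from the long-time averages to regular families.

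We obtain both, under their original hypotheses, from one contraction inequality. The inequality compares a density with its own tail, so no partition of the time axis and no chain of strategies is needed.
\end{abstract}

The Ces\`aro and Abel means of a bounded function converge or diverge together \cite{Hardy}. The same is true of the optimal values of these means, provided that convergence is uniform in the initial state. This was shown in \cite{LS} for dynamic programming, in \cite{OV} for control in continuous time, and in \cite{KhSb,Z16} for games. Other weights were studied, for one player, in \cite{MS}.

For games with an asymptotic saddle point, Khlopin \cite{Kh} proved an Abel theorem, which passes from self-similar densities to uniform ones, and a Tauber theorem, which passes from uniform densities to regular ones. Each has its own construction. Time is cut into many intervals with geometrically decreasing weights, a near-optimal strategy is chosen on each interval, and the errors are summed along the resulting chain. The second construction also counts the intervals on which the density varies too much and modifies the density there.

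The later papers \cite{KhDGA,KhAA} dispense with strategies and saddle points, and \cite[Theorem~6]{KhAA} passes from a test family to a wide class of densities in one implication. In discrete time, Ziliotto \cite{Z16} treated Ces\`aro and Abel means through nonexpansive operators. He then reached general weights by induction on the number of pieces of a step approximation \cite{Z18}. These four papers assume a dynamic programming principle for the target payoffs as well, whereas \cite{Kh} assumes its weak form of that principle only for the family already known to converge.

In this paper, we prove the two theorems of \cite{Kh} by a single short argument. Its starting point is Ziliotto's proof that Ces\`aro convergence implies Abel convergence \cite[Theorem~1.2]{Z16}. He compares the two weights on an initial interval of small mass $r$ and gets an inequality of the form
\[
 \text{error}\leq(1-r)\cdot\text{error}+o(r).
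\]
The same error stands on both sides because a discounted weight equals its own normalized tail. For the converse implication this is not available, and he sums along a chain. We show that one step is enough for all the densities in question. We take the worst error over a class of densities that is closed under passing to tails, after subtracting from the error a small multiple of the variation of the logarithm of the density. This variation serves as a potential: when the comparison on the initial interval is poor, the tail has correspondingly less variation left.

The framework, the truncation at a quantile, and the content of Lemma~\ref{test} come from \cite{Kh}. Comparing a tail with the test weight that has the same initial value is a device also used in \cite{Z16,Z18}. No result of these papers is used without proof.

\section{Dynamic system and strategies}

We work in the setting of \cite{Kh}. Its data are:
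\begin{itemize}
\item a nonempty state space $\Omega$;
\item a set $\K$ of maps $z:\Rp\to\Omega$, called processes;
\item a running cost $g:\Omega\to[0,1]$ such that $g\circ z$ is Borel for every $z\in\K$.
\end{itemize}
Put $\Gamma(\omega)=\{z\in\K\mid z(0)=\omega\}$. If $x,y\in\K$ and $x(h)=y(0)$, the concatenation $x\diamond_h y$ equals $x(t)$ for $t<h$ and $y(t-h)$ for $t\geq h$. For $A,A'\subset\K$, put
\[
 A\diamond_h A'=\{x\diamond_h y\mid x\in A,\ y\in A',\ x(h)=y(0)\}.
\]

A strategy is identified with the set of processes that it allows. We use three axioms for a nonempty family $\mA$ of subsets of $\K$.
\begin{description}
\item[$(p)$] Every $A\in\mA$ meets every $\Gamma(\omega)$.
\item[$(\omega)$] For every map $\xi:\Omega\to\mA$, some $A\in\mA$ satisfies $A\cap\Gamma(\omega)=\xi(\omega)\cap\Gamma(\omega)$ for all $\omega\in\Omega$.
\item[$(\diamond)$] If $A,A'\in\mA$ and $h>0$, then $A\diamond_h A'\in\mA$.
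\end{description}

\section{Lower and upper games}

Let $\mA$ and $\mB$ be the families of strategies of the maximizer and of the minimizer. A bounded payoff $c:\K\to\mathbb{R}$ has the lower and upper values
\[
 \valm[c](\omega)=\sup_{A\in\mA}\ \inf_{z\in A\cap\Gamma(\omega)}c(z),\qquad
 \valp[c](\omega)=\inf_{B\in\mB}\ \sup_{z\in B\cap\Gamma(\omega)}c(z).
\]
The last axiom links the two families.
\begin{description}
\item[$(s)$] $A\cap B\cap\Gamma(\omega)\neq\varnothing$ whenever $A\in\mA$, $B\in\mB$, $\omega\in\Omega$.
\end{description}
Evaluating $c$ at a process from this intersection shows that $\valm[c]\leq\valp[c]$.

We write $\|\cdot\|$ for the supremum norm, on $\Omega$ or on $\K$. The maps $\valm$ and $\valp$ are monotone, positively homogeneous, and commute with adding constants. In particular, they are $1$-Lipschitz for this norm.

\begin{definition}
The games with payoffs $c_\lambda$ $(\lambda>0)$ have an \emph{asymptotic saddle point} if $\|\valp[c_\lambda]-\valm[c_\lambda]\|\to0$ as $\lambda\downarrow0$.
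\end{definition}

\section{On families of densities}

For an integrable Borel function $\varrho:\Rp\to\Rp$, put
\[
 c[\varrho](z)=\int_0^\infty\varrho(t)g(z(t))\,dt,\qquad
 \vplm[\varrho]=\valm\big[c[\varrho]\big],\qquad
 \vplp[\varrho]=\valp\big[c[\varrho]\big].
\]
We call $\varrho$ a density if its integral is $1$. For a density $\varrho$ and $r\in(0,1)$, the quantile $q[\varrho](r)$ is the least $h$ with $\int_0^h\varrho=r$. With this $h$, put
\[
 \varrho^{|r\rangle}(t)=\varrho(t+h),\qquad
 c^{|r\rangle}[\varrho](z)=\int_0^h\varrho(t)g(z(t))\,dt+\vplp\big[\varrho^{|r\rangle}\big](z(h)).
\]
The total variation of $\ln\varrho$ on $[a,b)$ is denoted by $\Var_a^b[\ln\varrho]$. It is infinite if $\varrho$ vanishes at a point of $[a,b)$.

\begin{definition}
A family of densities $\varrho_\lambda$ $(\lambda>0)$ is
\begin{itemize}
\item \emph{flat at zero} if
 $\displaystyle\lim_{r\downarrow0}\limsup_{\lambda\downarrow0}\Var_0^{q[\varrho_\lambda](r)}[\ln\varrho_\lambda]=0$;
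\item \emph{regular} if
 $\displaystyle\limsup_{\lambda\downarrow0}\Var_0^{q[\varrho_\lambda](r)}[\ln\varrho_\lambda]<\infty$ for every $r\in(0,1)$;
\item \emph{self-similar} if, for all $\lambda>0$ and $r\in(0,1)$, there is $\nu(\lambda,r)>0$ with
 $\varrho_\lambda^{|r\rangle}=(1-r)\varrho_{\nu(\lambda,r)}$;
\item \emph{escaping} if $\int_0^T\varrho_\lambda\to0$ as $\lambda\downarrow0$, for every $T>0$.
\end{itemize}
\end{definition}
In \cite{Kh}, flatness is stated with an inner limit instead of the upper limit, which is a stronger requirement. Self-similarity is stated there with an unspecified positive factor, and integration shows that this factor is $1-r$.

\begin{remark}\label{examples}
Let $\varpi_\lambda=\lambda1_{[0,1/\lambda]}$ and $\pi_\lambda(t)=\lambda e^{-\lambda t}$. For $\varpi_\lambda$, the variation above is $0$ and $\nu(\lambda,r)=\lambda/(1-r)$. For $\pi_\lambda$, the variation is $-\ln(1-r)$ and $\nu(\lambda,r)=\lambda$. Both densities are bounded by their initial value $\lambda$. Thus both families have all four properties.
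\end{remark}

\begin{remark}\label{nu}
If a self-similar family with $\varrho_\lambda(0)=\lambda$ is regular, then $\nu(\lambda,r)\to0$ as $\lambda\downarrow0$. Indeed, for a fixed $r'\in(r,1)$,
\[
 (1-r)\nu(\lambda,r)=\varrho_\lambda\big(q[\varrho_\lambda](r)\big)
 \leq\lambda\exp\Var_0^{q[\varrho_\lambda](r')}[\ln\varrho_\lambda].
\]
\end{remark}

\section{Main result}

We say that a family of densities $\varrho_\lambda$ \emph{has the limit value} $V_*$ if both $\vplm[\varrho_\lambda]$ and $\vplp[\varrho_\lambda]$ tend to $V_*$ uniformly on $\Omega$ as $\lambda\downarrow0$. The corresponding games then have an asymptotic saddle point. From now on, $\mA$ and $\mB$ satisfy $(p)$, $(\omega)$, $(\diamond)$, $(s)$.

\begin{theorem}\label{main}
Let $\varrho_\lambda$ $(\lambda>0)$ be a self-similar family of densities such that
\begin{enumerate}
\item $\varrho_\lambda(0)=\lambda$ for all $\lambda$, and the family is flat at zero;
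\item $\nu(\lambda,r)\to0$ as $\lambda\downarrow0$, for every $r\in(0,1)$ (by Remark~\ref{nu}, regularity suffices);
\item for all small enough $r$, the games with payoffs $c^{|r\rangle}[\varrho_\lambda]$ have an asymptotic saddle point;
\item the family has a limit value $V_*$.
\end{enumerate}
Then every regular escaping family of densities $\varsigma_\mu$ $(\mu>0)$ has the limit value $V_*$.
\end{theorem}

By Remark~\ref{examples}, we may take $\varsigma_\mu=\varpi_\mu$, and we may also take $\varrho_\lambda=\varpi_\lambda$. These two choices give the two theorems of \cite{Kh}.

\begin{corollary}[{\cite[Theorem~1]{Kh}}]
Under the hypotheses of Theorem~\ref{main}, the family $\varpi_\mu$ has the limit value $V_*$.
\end{corollary}

\begin{corollary}[{\cite[Theorem~2]{Kh}}]
If the family $\varpi_\lambda$ satisfies conditions 3 and 4, then every regular escaping family has the limit value $V_*$.
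\end{corollary}

\begin{corollary}[{\cite[Corollary~1]{Kh}}]
Suppose that every family of densities satisfies condition 3. Then, for $V_*:\Omega\to[0,1]$, the following are equivalent:
\begin{itemize}
\item[(a)] some regular, escaping, self-similar family satisfying condition 1 has the limit value $V_*$;
\item[(b)] the family $\varpi_\lambda$ has the limit value $V_*$;
\item[(c)] the family $\pi_\lambda$ has the limit value $V_*$;
\item[(d)] every regular escaping family has the limit value $V_*$.
\end{itemize}
\end{corollary}
Here (a)$\Rightarrow$(d) is Theorem~\ref{main}, while (d)$\Rightarrow$(b)$\Rightarrow$(a) and (d)$\Rightarrow$(c)$\Rightarrow$(a) follow from Remark~\ref{examples}.

\section{Proof of Theorem~\ref{main}}

The hypotheses of Theorem~\ref{main} are in force for the rest of the paper.

\subsection{Auxiliary statements}

Define the \emph{error} of a bounded payoff $c$, and that of a density $\sigma$, by
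\[
 \Delta(c)=\max\big\{\|\valm[c]-V_*\|,\ \|\valp[c]-V_*\|\big\},\qquad
 \Delta[\sigma]=\Delta\big(c[\sigma]\big).
\]
Since $g$ and $V_*$ take values in $[0,1]$, we have $0\leq\Delta[\sigma]\leq1$. Since the values are $1$-Lipschitz,
\begin{equation}\label{lip}
 |\Delta(c)-\Delta(\tilde c)|\leq\|c-\tilde c\|,\qquad
 |\Delta[\sigma]-\Delta[\tilde\sigma]|\leq\int_0^\infty|\sigma-\tilde\sigma|.
\end{equation}

Let $\sigma$ be a density and let $h>0$ be such that $s=\int_0^h\sigma<1$. \emph{Cutting $\sigma$ at $h$} produces a \emph{tail} $\sigma'$, which is again a density, and a \emph{stopped payoff} $d$:
\[
 \sigma'(t)=\frac{\sigma(t+h)}{1-s},\qquad
 d(z)=\int_0^h\sigma(t)g(z(t))\,dt+(1-s)V_*(z(h)).
\]
The first lemma is the usual concatenation argument of dynamic programming. It is the only place where we handle strategies.

\begin{lemma}\label{cut}
In this notation,
\[
 \valm[d]-(1-s)\Delta[\sigma']\leq\vplm[\sigma]\leq\vplp[\sigma]\leq\valp[d]+(1-s)\Delta[\sigma'].
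\]
In particular, $\Delta[\sigma]\leq\Delta(d)+(1-s)\Delta[\sigma']$.
\end{lemma}

\begin{proof}
Let $\eta>\Delta[\sigma']$. Then $\vplm[\sigma']>V_*-\eta$ at every state. By $(\omega)$, there is one strategy $A'\in\mA$ with $c[\sigma'](y)\geq V_*(y(0))-\eta$ for all $y\in A'$. Take any $A\in\mA$. Every process of the strategy $A\diamond_hA'\in\mA$ has the form $z=x\diamond_hy$ with $x\in A$, $y\in A'$, $y(0)=x(h)$. It satisfies $z(0)=x(0)$ and
\[
 c[\sigma](z)=\int_0^h\sigma(t)g(x(t))\,dt+(1-s)\,c[\sigma'](y)\geq d(x)-(1-s)\eta.
\]
Hence $\vplm[\sigma](\omega)\geq\inf_{x\in A\cap\Gamma(\omega)}d(x)-(1-s)\eta$. Taking the supremum over $A$ and letting $\eta\downarrow\Delta[\sigma']$ gives the first inequality. The third follows in the same way from a strategy $B'\in\mB$ on which $c[\sigma'](y)\leq V_*(y(0))+\eta$. The middle one follows from $(s)$.
\end{proof}

\begin{lemma}\label{test}
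Fix $r$ for which condition 3 holds, and let $d_\lambda$ be the stopped payoff obtained by cutting $\varrho_\lambda$ at $h=q[\varrho_\lambda](r)$. Then $\Delta(d_\lambda)\to0$ as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
The tail is $\varrho_\nu$ with $\nu=\nu(\lambda,r)$. By conditions 2 and 4, the number $\eta_\lambda=\Delta[\varrho_\lambda]+\Delta[\varrho_\nu]$ tends to $0$. Lemma~\ref{cut} gives
\[
 \valm[d_\lambda]\leq V_*+\eta_\lambda,\qquad \valp[d_\lambda]\geq V_*-\eta_\lambda,
\]
so that $\Delta(d_\lambda)\leq\eta_\lambda+\|\valp[d_\lambda]-\valm[d_\lambda]\|$. The last norm tends to $0$ by condition 3, because
\[
 \big\|c^{|r\rangle}[\varrho_\lambda]-d_\lambda\big\|\leq(1-r)\big\|\vplp[\varrho_\nu]-V_*\big\|\leq\eta_\lambda.\qedhere
\]
\end{proof}

\subsection{Reduction to densities with bounded support}

For $M>0$, let $\mD_M$ be the set of densities $\sigma$ that are positive on some bounded interval $[0,T)$, vanish on $[T,\infty)$, and satisfy
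\[
 v(\sigma):=\Var_0^T[\ln\sigma]\leq M.
\]
For such a density,
\begin{equation}\label{bounds}
 e^{-M}\sigma(0)\leq\sigma(t)\leq e^M\sigma(0)\qquad\forall t\in[0,T).
\end{equation}
The following statement is proved in Section~\ref{last}.

\begin{proposition}\label{key}
For every $M>0$,
\[
 \lim_{a\downarrow0}\ \sup\big\{\Delta[\sigma]\ \big|\ \sigma\in\mD_M,\ \sigma(0)\leq a\big\}=0.
\]
\end{proposition}

To deduce Theorem~\ref{main}, fix $p\in(0,1)$ and put
\[
 T_\mu=q[\varsigma_\mu](p),\qquad \sigma_\mu=p^{-1}\varsigma_\mu1_{[0,T_\mu)}.
\]
By regularity, there is $M$ such that $\sigma_\mu\in\mD_M$ for all small $\mu$. As the family is escaping, $T_\mu\to\infty$. Integrating \eqref{bounds} gives $\sigma_\mu(0)\leq e^M/T_\mu\to0$, so $\Delta[\sigma_\mu]\to0$ by Proposition~\ref{key}. Since $\int_0^\infty|\varsigma_\mu-\sigma_\mu|=2(1-p)$, it follows from \eqref{lip} that $\limsup_{\mu\downarrow0}\Delta[\varsigma_\mu]\leq2(1-p)$. It remains to let $p\uparrow1$. \qed

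\section{Proof of Proposition~\ref{key}}\label{last}

Put $C=e^{M+1}$ and fix $\eps\in(0,1)$. By conditions 1 and 3, we can fix a positive $r\leq\eps/(2C)$ such that Lemma~\ref{test} applies and, for all small $\lambda$,
\begin{equation}\label{flat}
 |\ln\varrho_\lambda(t)-\ln\lambda|\leq\eps\qquad\forall t\in\big[0,q[\varrho_\lambda](r)\big).
\end{equation}
Take $\sigma\in\mD_M$ with $\lambda:=\sigma(0)$ this small, and put $h=q[\varrho_\lambda](r)$.

\medskip\noindent\emph{The tail stays in the class.}
By \eqref{bounds} and \eqref{flat}, we have $\sigma\leq e^M\lambda\leq C\varrho_\lambda$ on $[0,h)$. Thus $s=\int_0^h\sigma\leq Cr\leq1/2$, and so $h<T$. Cut $\sigma$ at $h$, and let $\sigma'$ and $d$ be the tail and the stopped payoff. Normalization does not change the variation of the logarithm, so $v(\sigma')=\Var_h^T[\ln\sigma]$. Hence
\begin{equation}\label{tail}
 \sigma'\in\mD_M,\qquad \sigma'(0)\leq2e^M\sigma(0).
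\end{equation}

\noindent\emph{Comparison on $[0,h)$.}
For $t<h$, any partition of $[h,T)$ can be preceded by the points $0$ and $t$, whence $|\ln\sigma(t)-\ln\lambda|\leq v(\sigma)-v(\sigma')$. Combine this with \eqref{flat}, with $\sigma\leq C\varrho_\lambda$, and with the inequality $|x-y|\leq\max\{x,y\}\,|\ln x-\ln y|$ for $x,y>0$. Since $\int_0^h\varrho_\lambda=r$, we get
\begin{equation}\label{delta}
 \delta:=\int_0^h|\sigma-\varrho_\lambda|\leq Cr\big(\eps+v(\sigma)-v(\sigma')\big).
\end{equation}
Clearly $|s-r|\leq\delta$. Also $\|d-d_\lambda\|\leq\delta$, because
\[
 d(z)-d_\lambda(z)=\int_0^h\big(\sigma(t)-\varrho_\lambda(t)\big)\big(g(z(t))-V_*(z(h))\big)\,dt.
\]
Lemma~\ref{cut}, together with \eqref{lip} and $\Delta[\sigma']\leq1$, now gives
\begin{equation}\label{step}
 \Delta[\sigma]\leq(1-r)\Delta[\sigma']+2\delta+\Delta(d_\lambda).
\end{equation}

\noindent\emph{Contraction.}
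Define $\Phi(\sigma)=\Delta[\sigma]-2Cr\,v(\sigma)$ on $\mD_M$. Substituting \eqref{delta} into \eqref{step} and using $v(\sigma')\geq0$, we obtain
\begin{equation}\label{contr}
 \Phi(\sigma)\leq(1-r)\Phi(\sigma')+2Cr\eps+\Delta(d_\lambda).
\end{equation}
Let
\[
 L=\lim_{a\downarrow0}\ \sup\big\{\Phi(\sigma)\ \big|\ \sigma\in\mD_M,\ \sigma(0)\leq a\big\}.
\]
This number is finite, since $\Phi$ is bounded and $a1_{[0,1/a)}\in\mD_M$. As $\lambda=\sigma(0)\to0$, the upper limit of $\Phi(\sigma')$ is at most $L$ by \eqref{tail}, and $\Delta(d_\lambda)\to0$ by Lemma~\ref{test}. Therefore \eqref{contr} yields
\[
 L\leq(1-r)L+2Cr\eps,\qquad\text{that is,}\qquad L\leq2C\eps.
\]
Finally, $2Cr\leq\eps$ gives $\Delta[\sigma]\leq\Phi(\sigma)+M\eps$ on $\mD_M$. The limit in Proposition~\ref{key} is thus at most $(2C+M)\eps$. As $C$ and $M$ do not depend on $\eps$, this limit is zero. \qed

\end{document}
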